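# The Moreau–Yosida approximation of the differential inclusion modeling FISTA, and optimality of the rate $\gamma^{1/4}$ for almost every initial state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Moreau–Yosida approximation, with parameter $\gamma$, of the inclusion $0\in\ddot x+\frac bt\dot x+\partial F(x)$ in $\mathbb R^d$. Here $F$ is convex, lower semi-continuous and coercive, and its domain has non-empty interior. The approximate trajectories are known to converge along a subsequence to a shock solution. We prove that, for almost every initial position and velocity, the whole family converges on bounded time intervals at the rate $O(\gamma^{1/4})$. The rate is $O(\gamma^{1/2})$ when $F$ is a finite convex function plus an indicator function, and $O(\gamma)$ when $F$ is finite. None of these orders can be improved on its class of functions, the first one as soon as $d\ge2$. On the exceptional null set the convergence can be arbitrarily slow. The upper bounds follow from a Lipschitz stability theorem for almost every orbit of a semiconvex Hamiltonian.

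**Keywords:** Convex optimization, differential inclusion, shock solutions, Moreau–Yosida approximation, Hamiltonian flows, optimal rates

## 1 Introduction

This paper concerns the differential inclusion
$$\ddot x(t)+\frac bt\dot x(t)+\partial F(x(t))\ni0 \tag{DI}$$
and its approximation
$$\ddot x_\gamma(t)+\frac bt\dot x_\gamma(t)+\nabla F_\gamma(x_\gamma(t))=0, \tag{ADE}$$
where $F_\gamma$ is the Moreau envelope of $F$. Both start at time $t_0$ from the same position $x_0$ and velocity $v_0$. Our standing hypotheses are:

**H1.** $t_0>0$ and $b>0$.

**H2.** $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex, lower semi-continuous and coercive.

**H3.** The interior $\Omega$ of the domain $\mathcal D(F)$ is not empty.

*Remark 1.* By an initial state we mean a pair $(x_0,v_0)\in\Omega\times\mathbb R^d$. "Almost every" refers to the Lebesgue measure on this set.

For smooth $F$, (DI) is the model of Nesterov's method proposed by Su, Boyd and Candès [16]. In [3], Apidopoulos, Aujol and Dossal use the non-smooth inclusion as a model of FISTA. Its solutions may bounce on $\partial\Omega$, and the decay estimates of [3] for such shock solutions are obtained by working on (ADE) and passing to the limit. The long-time theory has since advanced considerably, see [13] and [17]. Our subject is the passage to the limit.

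This construction goes back to Schatzman [15], who also showed that solutions need not be unique. Paoli [14] allows forces depending on the state, and Attouch, Cabot and Redont [4] treat more general regularizations. The arguments rely on compactness. In the form given in [3, Theorem 3.2], they show that
$$\mathcal E_\gamma(T)=\|x_\gamma-x\|_{L^\infty(t_0,T)}+\|\dot x_\gamma-\dot x\|_{L^1(t_0,T)}+\|F_\gamma(x_\gamma)-F(x)\|_{L^1(t_0,T)} \tag{1.1}$$
tends to zero along a subsequence, for some shock solution $x$. For one bounce on a flat wall, a classical explicit computation gives an error of order $\gamma^{1/2}$. We know of no published rate for general $F$.

A second line of work studies rough vector fields for almost every initial point. When $F$ is finite, $\nabla F$ has locally bounded variation, and the theory of Bouchut [7] and Ambrosio [2] gives convergence of the flows in measure. Lipschitz estimates outside sets of small measure are proved by Crippa and De Lellis [10] for $W^{1,p}$ fields with $p>1$, and by Bonicatto and Marconi [6] for autonomous divergence-free $BV$ fields in the plane. For nearly incompressible $BV$ fields in any dimension, Bianchini and De Nitti [5] obtain differentiability of the flow in measure. These results do not cover shocks.

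We determine how far the convergence theorem of [3] can be improved. For almost every initial state the whole family $x_\gamma$ converges, and for every $T>t_0$ (Theorem 4.1)
$$\mathcal E_\gamma(T)=\begin{cases}O(\gamma^{1/4})&\text{for every }F\text{ satisfying H2 and H3},\\ O(\gamma^{1/2})&\text{if }F\text{ is a finite convex function plus an indicator function},\\ O(\gamma)&\text{if }\mathcal D(F)=\mathbb R^d.\end{cases}$$

The last two orders are attained in simple examples. The first is optimal for $d\ge2$. Given any $\omega(\gamma)=o(\gamma^{1/4})$, we construct a function $F$, continuous on its closed domain, for which the error in position is not $O(\omega(\gamma))$ along almost every trajectory that reaches $\partial\Omega$ (Theorem 5.1). Thus the order $\gamma^{1/2}$ suggested by the flat wall fails in general, on a set of initial states of infinite measure.

The main tool for the upper bounds is Theorem 3.1, a Lipschitz stability estimate for almost every orbit of a semiconvex Hamiltonian in any dimension. Its proof borrows two ideas: anisotropic neighborhoods adapted to the singular part of the derivative, from [7] and [2], and maximal functions along a flow, as in [10]. We combine them through a symplectic change of variables, which preserves convexity, and a covering argument on tubes of orbits. To handle shocks we use the gauge of a convex set as a Hamiltonian, as in [11], and we unfold jumps by a change of time, as in [8].

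*Remark 2.* The constants in our estimates depend on the initial state and on $T$. The theorem says nothing about a prescribed null set of initial states, such as $\{v_0=0\}$. Some restriction of this kind is necessary, by Proposition 5.3.

Section 2 collects preliminary facts. Section 3 proves the stability theorem, and Section 4 derives the three rates from it. Section 5 contains the lower bounds. The classical tools that we use are stated in the Appendix.

## 2 Preliminary material

### 2.1 Basic notions

We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure, $B_r$ for the open ball of radius $r$ centered at $0$, and $[f]_A$ for the mean of $f$ over $A$. The indicator function of a set $\mathcal K$ is $\iota_{\mathcal K}$.

A finite function $H$ is *locally semiconvex* if, near each point, $H+\frac\kappa2|\cdot|^2$ is convex for some $\kappa\ge0$. We then set $\partial H(w)=\partial(H+\frac\kappa2|\cdot|^2)(w)-\kappa w$.

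The Moreau envelope is $F_\gamma(y)=\min_z\{F(z)+|y-z|^2/2\gamma\}$. If $\hat y=\operatorname{Prox}_{\gamma F}(y)$ is the minimizer and $g=\nabla F_\gamma(y)$, then
$$y=\hat y+\gamma g,\qquad g\in\partial F(\hat y),\qquad F_\gamma(y)=F(\hat y)+\frac\gamma2|g|^2. \tag{2.1}$$
For every $\xi\in\partial F(y)$ we have $|g|\le|\xi|$ and $0\le F(y)-F_\gamma(y)\le\frac\gamma2|\xi|^2$. In particular, $\nabla F_\gamma$ is bounded on compact subsets of $\Omega$, uniformly in $\gamma$.

### 2.2 Shock solutions

The energy $\frac12|\dot x_\gamma|^2+F_\gamma(x_\gamma)$ is non-increasing. By (2.1), for $t\ge t_0$,
$$|\dot x_\gamma|^2+\gamma|\nabla F_\gamma(x_\gamma)|^2\le R^2:=|v_0|^2+2(F(x_0)-\min F). \tag{2.2}$$
By Liouville's formula, the flow of (ADE) in the variables $(x,\dot x)$, from time $t_1$ to time $t_2$, has constant Jacobian $(t_1/t_2)^{bd}$.

A *shock solution* [3, Definition 3.1] is a locally Lipschitz curve in $\mathcal D(F)$ whose velocity has locally bounded variation. It satisfies (DI) in the sense of measures, and the energy equality almost everywhere. At a jump, the velocity changes by a vector normal to $\mathcal D(F)$ and keeps its length.

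**Theorem 2.1** ([14]; [3, Theorems 3.1 and 3.2]). *For every initial state there are a shock solution $x$ and a sequence of parameters $\gamma\to0$ along which $\mathcal E_\gamma(T)\to0$ for all $T>t_0$.*

## 3 Stability of a Hamiltonian inclusion

Let $V$ be a locally bounded set-valued vector field on an open set $U\subset\mathbb R^N$.

**Definition 3.1.** An absolutely continuous curve $y:[s_1,s_2]\to U$ is an *$\varepsilon$-solution* of $w'\in V(w)$ if there is a function $e\ge0$ with $\int e\le\varepsilon$ such that, for almost every $s$,
$$\operatorname{dist}(y'(s),V(\tilde y))\le e(s)\quad\text{for some }\tilde y\in U\text{ with }|\tilde y-y(s)|\le\varepsilon .$$
A solution $w:[0,\infty)\to U$ is *stable* if for every $S>0$ there are $C,\varepsilon_0>0$ with the following property. Whenever $0<\varepsilon\le\varepsilon_0$ and $y$ is an $\varepsilon$-solution on $[s_1,s_2]\subset[0,S]$,
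$$|y(s_1)-w(s_1)|\le\varepsilon\quad\Longrightarrow\quad\sup_{[s_1,s_2]}|y-w|\le C\varepsilon. \tag{3.1}$$
We then call $w(0)$ a *stable point*.

*Remark 3.* Only one solution starts from a stable point, and all its points are stable. Stability depends only on $V$ near the orbit, since an $\varepsilon$-solution can be stopped when it first leaves a given neighborhood. It is preserved by smooth changes of coordinates and by linear changes of time. Indeed, on compact sets and bounded intervals these turn $\varepsilon$-solutions into $C\varepsilon$-solutions.

Let $N$ be even, and let $J(\alpha,\beta)=(\beta,-\alpha)$ on $\mathbb R^{N/2}\times\mathbb R^{N/2}$.

**Theorem 3.1.** *Let $H:U\to\mathbb R$ be locally semiconvex. Suppose that, for each compact $Q\subset U$ and each $S>0$, the solutions of*
$$w'\in J\partial H(w) \tag{3.2}$$
*starting in $Q$ remain in one compact subset of $U$ up to time $S$. Then almost every point of $U$ is stable. Moreover, if $\psi\ge0$ is Borel and locally integrable on $U$, then $\psi\circ w\in L^1_{\rm loc}([0,\infty))$ for almost every $w(0)$.*

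It is enough to treat countably many pairs $(Q,S)$. For each of them, Remark 3 allows us to multiply $H$ by a smooth non-negative cut-off function, and to assume $\psi$ integrable. So from now on $H$ is Lipschitz with compact support in $\mathbb R^N$, and $H+\frac\kappa2|\cdot|^2$ is convex.

Let $\varphi_j\ge0$ be standard mollifiers, $H_j=H*\varphi_j$ and $V_j=J\nabla H_j$. The flow $\Phi^j_s$ of $V_j$ preserves the Lebesgue measure. We need two lemmas whose constants do not depend on $j$.

**Lemma 3.1.** *There is $c=c(N)$ with the following property. For each $\eta>0$ there are constants $\Lambda,M\ge1$ and $\ell>0$, and a continuous field of symmetric matrices $L(w)$, such that*
$$\det L=1,\qquad\|L^{\pm1}\|\le M,\qquad\|L(\bar w)^{-1}L(w)\|\le2\ \text{ if }|w-\bar w|\le2\ell. \tag{3.3}$$
*Set $|h|_w=|L(w)^{-1}h|$ and $E_w=L(w)B_1$. For all large $j$ there is a continuous function $f_j\ge0$, with $\int f_j\le\eta$, such that*
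$$|V_j(y+h)-V_j(y)|_w\le c\,r\big(\Lambda+[f_j]_{y+2rE_w}\big) \tag{3.4}$$
*whenever $|h|_w\le r$ and $|y-w|+2Mr\le\ell$.*

*Proof.* The matrix-valued measure $D^2H+\kappa I\,dw$ is symmetric and non-negative. By Theorem A.1 it equals
$$A\,dw+\xi\otimes\xi\,\mu,$$
where $A\ge0$ belongs to $L^1+L^\infty$, $\mu$ is a finite measure, and $\xi$ is a Borel field of unit vectors.

For $\alpha>0$ and a vector field $\zeta$ with $|\zeta|\le1$, put
$$L=\exp\big(-\alpha(\zeta\otimes\zeta-J\zeta\otimes J\zeta)\big).$$
The exponent is symmetric, has zero trace, and anticommutes with $J$. Hence $\det L=1$, $\|L^{\pm1}\|\le M:=e^\alpha$, and
$$L^{-1}J=JL. \tag{3.5}$$
Where $\zeta=\xi$ we have $L\xi=e^{-\alpha}\xi$. Fix $\alpha$ with $e^{-2\alpha}\mu(\mathbb R^N)<\eta/8$. By Lusin's theorem we can then choose $\zeta$ continuous with compact support, so that $\int|L\xi|^2d\mu\le\eta/8$. Uniform continuity gives $\ell$ in (3.3).

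Consider the measure $\sigma=\operatorname{tr}(LAL)\,dw+|L\xi|^2\mu$. For $\Lambda\ge\kappa M^2$ large enough, $4\sigma\le\Lambda\,dw+\nu$, where $\nu\ge0$ has mass at most $\eta$. Set $f_j=\nu*\varphi_j$.

For a symmetric matrix $P\ge0$ and $|w-\bar w|\le2\ell$, (3.3) gives
$$\operatorname{tr}(L(w)PL(w))\le4\operatorname{tr}(L(\bar w)PL(\bar w)).$$
Therefore, as soon as $\varphi_j$ is supported in $B_\ell$,
$$\operatorname{tr}\big(L(w)(D^2H_j+\kappa I)L(w)\big)\le\Lambda+f_j\quad\text{on }w+B_\ell .$$

Apply Lemma A.2 to the convex function $z\mapsto H_j(y+L(w)z)+\frac\kappa2|L(w)z|^2$. We obtain
$$\big|L(w)\big(\nabla H_j(y+h)-\nabla H_j(y)\big)\big|\le c_Nr\big(\Lambda+[f_j]_{y+2rE_w}\big)+\kappa M^2r .$$
By (3.5), the left-hand side equals that of (3.4). We take $c=c_N+1$. $\square$

**Lemma 3.2.** *For $S,\eta>0$ there are $C,\varepsilon_0>0$ such that the following holds for all large $j$. Outside an open set $Z_j$ of initial points, with $|Z_j|\le c'(N)(S+1)\eta$, the orbits of $V_j$ satisfy (3.1) for the $\varepsilon$-solutions of $V_j$, $\varepsilon\le\varepsilon_0$.*

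*Proof.* Take the objects of Lemma 3.1 and drop the index $j$. Let $\theta=1/(4c)$ and $r_k=4^{-k}\ell/(4M)$. Choose $\tau\in(0,1]$, independent of $j$, with
$$\tau\operatorname{Lip}(H)\le\ell/2,\qquad\tau\Lambda\le\theta,\qquad\tau\eta\le\theta|B_{2r_0}| .$$
Define the continuous functions
$$A_k(w)=\int_0^\tau[f]_{\Phi_s(w)+2r_kE_w}\,ds .$$
Then $A_0\le\theta$ everywhere. If $A_k(w)\le\theta$, (3.4) gives
$$\int_0^\tau\sup_{|h|_w\le r_k}|V(\Phi_s(w)+h)-V(\Phi_s(w))|_w\,ds\le\frac{r_k}2 . \tag{3.6}$$

*Step 1: the open set $\mathcal B=\{\sup_kA_k>\theta\}$ is small.* For $w\in\mathcal B$, let $k+1$ be the first index with $A_{k+1}(w)>\theta$, and put $r=r(w)=r_k$.

By (3.6), an orbit whose $|\cdot|_w$-distance to the orbit of $w$ is less than $r/2$ at some time $s\le\tau$ stays at distance less than $r$ on $[0,s]$. In other words,
$$\Phi_s(w+rE_w)\supset\Phi_s(w)+\tfrac r2E_w .$$
Let $\bar f=\int_0^\tau f\circ\Phi_s\,ds$. Since $\Phi_s$ preserves the measure and $r/2=2r_{k+1}$,
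$$\int_{w+rE_w}\bar f\ge|B_{r/2}|\,A_{k+1}(w)>\theta|B_{r/2}|,\qquad\int_{\mathbb R^N}\bar f\le\tau\eta . \tag{3.7}$$

For $k=0,1,\dots$ in turn, select a maximal family of ellipsoids $w+r(w)E_w$ with $r(w)=r_k$ that are disjoint from each other and from those already selected. The ellipsoid of any $\bar w\in\mathcal B$ meets a selected ellipsoid $w+rE_w$ with $r\ge r(\bar w)$. Then $|w-\bar w|\le2Mr_0\le\ell$, so $E_{\bar w}\subset2E_w$ and $\bar w\in w+3rE_w$. Summing (3.7) over the selected ellipsoids gives
$$|\mathcal B|\le6^N\theta^{-1}\tau\eta .$$
Hence $Z=\bigcup_{0\le i\le S/\tau}\Phi_{i\tau}^{-1}(\mathcal B)$ has measure at most $6^N\theta^{-1}(S+1)\eta$.

*Step 2: stability outside $Z$.* Let $w\notin\mathcal B$, and let $y$ be an $\varepsilon$-solution on $[s_1,s_2]\subset[0,\tau]$. Suppose that $|y(s_1)-\Phi_{s_1}(w)|\le\delta$, where $\varepsilon\le\delta<r_0/(6M)$. Choose $r=r_k$ with $6M\delta<r\le24M\delta$.

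As long as $|y(s)-\Phi_s(w)|_w\le r-M\delta$, the points $\tilde y$ of Definition 3.1 satisfy $|\tilde y-\Phi_s(w)|_w\le r$. Then (3.6) gives
$$|y(s)-\Phi_s(w)|_w\le M\delta+M\varepsilon+r/2<r-M\delta .$$
By continuity this bound holds on all of $[s_1,s_2]$. Thus $|y(s)-\Phi_s(w)|\le24M^2\delta$ there.

For an initial point outside $Z$, we apply this on the successive intervals $[i\tau,(i+1)\tau]$. This proves the lemma with $C=(24M^2)^{S/\tau+1}$ and $\varepsilon_0=r_0/(7MC)$. $\square$

*Proof of Theorem 3.1.* Since $H_j\to H$ uniformly, Lemma A.1, applied after adding $\frac\kappa2|\cdot|^2$, shows that the Hausdorff distance between the graphs of $\nabla H_j$ and $\partial H$ tends to zero. Fix $S$ and $\varepsilon$. For large $j$, an $\varepsilon$-solution for either field on a subinterval of $[0,S]$ is therefore a $2\varepsilon$-solution for the other.

By Fatou's lemma, $|\liminf Z_j|\le c'(S+1)\eta$. Let $w_0\notin\liminf Z_j$, and keep only the indices $j$ with $w_0\notin Z_j$. There is a solution $w$ of (3.2) starting from $w_0$, because $\partial H$ is bounded and upper semi-continuous with non-empty compact convex values.

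Lemma 3.2, applied to the curve $w$, shows that $\Phi^j_s(w_0)\to w(s)$ uniformly on $[0,S]$. Now apply it to an arbitrary $\varepsilon$-solution of (3.2) and let $j\to\infty$. This gives (3.1) with constants $2C$ and $\varepsilon_0/2$. Letting $\eta\to0$ and then $S\to\infty$, we find that almost every point is stable.

At a stable point the whole sequence $\Phi^j_s$ converges to the solution $\Phi_s$ of (3.2). Fatou's lemma gives $|\Phi_s^{-1}(O)|\le|O|$ for open sets $O$, hence for Borel sets. Thus $\int\!\int_0^S\psi(\Phi_s(w))\,ds\,dw\le S\int\psi$, which proves the last assertion. $\square$

## 4 Convergence rate of the approximation

**Theorem 4.1.** *Assume H1–H3. For almost every initial state there is a shock solution $x$ of (DI) such that, for every $T>t_0$ and as $\gamma\to0$:*

1. *$\mathcal E_\gamma(T)=O(\gamma^{1/4})$.*
2. *If $x([t_0,T])\subset\Omega$, in particular if $\mathcal D(F)=\mathbb R^d$, then $\mathcal E_\gamma(T)=O(\gamma)$.*
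3. *If $F=F_0+\iota_{\mathcal K}$, with $F_0:\mathbb R^d\to\mathbb R$ convex and $\mathcal K$ closed and convex, then $\mathcal E_\gamma(T)=O(\gamma^{1/2})$.*

The force in (DI) is unbounded, so Theorem 3.1 does not apply directly. We first lift the motion to the boundary of the epigraph of $F$.

### 4.1 The lifted inclusion

After a translation and the addition of a constant, we may assume that $\operatorname{epi}F$ contains a ball $B_a\subset\mathbb R^{d+1}$. Its gauge
$$\rho(q)=\inf\{\lambda>0:q\in\lambda\operatorname{epi}F\}$$
is convex, positively homogeneous and $1/a$-Lipschitz. It equals $1$ exactly on the boundary of $\operatorname{epi}F$. If $\nu\ne0$ is an outer normal at a boundary point $q$, then
$$\langle\nu,q\rangle\ge a|\nu|,\qquad\frac{\nu}{\langle\nu,q\rangle}\in\partial\rho(q). \tag{4.1}$$
We write subgradients of $\rho$ as $n=(n_1,-n_0)\in\mathbb R^d\times\mathbb R$. They satisfy $n_0\ge0$ and $|n|\le1/a$.

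For $z=(t,x,v,u)\in(0,\infty)\times\mathbb R^d\times\mathbb R^d\times\mathbb R$, consider the inclusion
$$z'=t^{-b}\Big(n_0,\ n_0v,\ -n_1-\frac btn_0v,\ \langle n_1,v\rangle\Big),\qquad n\in\partial\rho(x,u). \tag{4.2}$$

In case 3 of the theorem we also need the cones
$$\Gamma_l=\{\lambda(x,F_0(x)):\lambda\ge0,\ x\in\partial\mathcal K,\ |x|\le l\},\qquad l\in\mathbb N,$$
and the functions $\psi_l(z)=\operatorname{dist}((x,u),\Gamma_l)^{-3/4}$, taken to be zero if $\Gamma_l$ is empty.

**Definition 4.1.** A point is *regular* if it is stable for (4.2) and if, in case 3, every $\psi_l$ is locally integrable along its orbit.

All points on the orbit of a regular point are regular.

**Lemma 4.1.** *For almost every $t_1>0$, the point $(t_1,x,v,F(x))$ is regular for almost every $(x,v)\in\Omega\times\mathbb R^d$.*

*Proof.* Take $(x,t)$ as positions and
$$p=t^bv,\qquad p_0=-t^b\big(u+\tfrac12|v|^2\big)$$
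as the conjugate momenta. This is a smooth change of coordinates on $\{t>0\}$. Let
$$H(x,t,p,p_0)=\rho(x,u),\qquad u=-t^{-b}p_0-\tfrac12t^{-2b}|p|^2 .$$
As a Lipschitz convex function composed with a smooth map, $H$ is locally semiconvex. By the chain rule, (3.2) reads
$$x'=t^{-b}n_0v,\qquad t'=t^{-b}n_0,\qquad p'=-n_1,\qquad p_0'=n_0\,\partial_tu .$$
These equations are equivalent to (4.2). Along a solution, $t$ is non-decreasing and the right-hand side of (4.2) grows at most linearly. So Theorem 3.1 applies.

A bounded part of $\partial\mathcal K$ can be covered by $O(r^{1-d})$ balls of radius $r$. Hence the $r$-neighborhood of a bounded part of $\Gamma_l$ has volume $O(r)$ in $\mathbb R^{d+1}$, and $\psi_l$ is locally integrable. It follows that almost every $z$ is regular.

To restrict this to the hypersurface $u=F(x)$, we use the scale invariance of the friction $b/t$. Let
$$\Sigma_\lambda(t,x,v,u)=(\lambda t,\lambda^2x,\lambda v,\lambda^2u).$$
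Since $\partial\rho$ is homogeneous of degree zero, the curve $s\mapsto\Sigma_\lambda z(\lambda^{-b-1}s)$ solves (4.2) whenever $z$ does. Thus the null set of non-regular points is invariant under every $\Sigma_\lambda$.

The map $(\lambda,t,x,v)\mapsto\Sigma_\lambda(t,x,v,F(x))$ has a locally Lipschitz inverse, because $\rho(\lambda^2x,\lambda^2F(x))=\lambda^2$. The preimage of the non-regular set is therefore null. Membership in this preimage does not depend on $\lambda$, and Fubini's theorem concludes the proof. $\square$

### 4.2 Error estimates from a regular point

**Proposition 4.1.** *If $x_0\in\Omega$ and $(t_0,x_0,v_0,F(x_0))$ is regular, then the conclusions of Theorem 4.1 hold for the initial state $(x_0,v_0)$.*

*Proof.* Let $z(s)$ be the orbit of this point, and let $x$ be given by Theorem 2.1. The constants $C$ below do not depend on $\gamma$, which is small.

Write $y=x_\gamma(t)$, and let $\hat y$ and $g$ be as in (2.1). Set
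$$q_\gamma=(y,F_\gamma(y)),\qquad\hat q=(\hat y,F(\hat y)),\qquad h=\frac\gamma2|g|^2,\qquad n_\gamma=\frac{(g,-1)}{F^*(g)},$$
where $F^*(g)=\langle g,\hat y\rangle-F(\hat y)$. By (2.1), (2.2) and (4.1),
$$n_\gamma\in\partial\rho(\hat q),\qquad F^*(g)\ge a\sqrt{1+|g|^2},\qquad q_\gamma-\hat q=(\gamma g,h),\qquad\gamma|g|\le R\sqrt\gamma. \tag{4.3}$$

Introduce the new time $s_\gamma(T)=\int_{t_0}^Tt^bF^*(g)\,dt$, and let $t_\gamma(s)$ be its inverse. We have $F^*(g)\le\langle g,y\rangle-\min F$ and $t^bg=-\frac d{dt}(t^b\dot x_\gamma)$. An integration by parts and (2.2) give
$$\sup_\gamma s_\gamma(T)<\infty\quad\text{for every }T. \tag{4.4}$$

As a function of $s$, the curve $z_\gamma=(t,x_\gamma,\dot x_\gamma,F_\gamma(x_\gamma))$ satisfies the equation in (4.2) with $n=n_\gamma$. These curves are uniformly Lipschitz, and $|z_\gamma(0)-z(0)|\le C\gamma$. The stability of $z$ therefore yields the following rule, for fixed $S$ and small $\varepsilon\ge\gamma$.

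> **(R)** Suppose that for each $s\le S$ there are $\tilde q$ and $\tilde n\in\partial\rho(\tilde q)$ with $|\tilde q-q_\gamma|\le\varepsilon$ and $|\tilde n-n_\gamma|\le e(s)$, where $\int_0^Se\le\varepsilon$. Then $\sup_{[0,S]}|z_\gamma-z|\le C\varepsilon$.

**The general case.** The point $(\hat y,F_\gamma(y))$ belongs to $\operatorname{epi}F$, so $\rho(q_\gamma)\le1+R\sqrt\gamma/a$. Moreover
$$\langle n_\gamma,\cdot\rangle\le\rho,\qquad\langle n_\gamma,q_\gamma\rangle=1+\frac h{F^*(g)}\ge1 .$$
Hence $n_\gamma$ is an $(R\sqrt\gamma/a)$-subgradient of $\rho$ at $q_\gamma$. Lemma A.1 and (R) give, for every $S$,
$$\sup_{[0,S]}|z_\gamma-z|\le C\gamma^{1/4}. \tag{4.5}$$

We return to the original time. By (4.4) and (4.5), the first component $t(s)$ of $z$ is unbounded. Take any $S$ with $t(S)>T$. For two small parameters $\gamma,\gamma'$, put $\delta=\sup_{[0,S]}|z_\gamma-z_{\gamma'}|$.

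Since $x_{\gamma'}$ is $R$-Lipschitz, we have $|x_\gamma-x_{\gamma'}|\le(1+R)\delta$ on $[t_0,T]$. On the same interval,
$$|\dot x_\gamma-\dot x_{\gamma'}|+|F_\gamma(x_\gamma)-F_{\gamma'}(x_{\gamma'})|\le2\delta+C|s_\gamma-s_{\gamma'}| .$$
Computing the area between two increasing graphs in both ways gives
$$\int_{t_0}^T|s_\gamma-s_{\gamma'}|\,dt\le\int_0^S|t_\gamma-t_{\gamma'}|\,ds\le S\delta .$$
Letting $\gamma'\to0$ along the sequence of Theorem 2.1, we obtain
$$\mathcal E_\gamma(T)\le C\sup_{[0,S]}|z_\gamma-z|. \tag{4.6}$$
With (4.5), this proves assertion 1.

**The case of a trajectory in $\Omega$.** Choose $T'>T$ such that $x([t_0,T'])\subset\Omega$, and $S$ such that $T<t(S)<T'$. By assertion 1, $x_\gamma$ stays in a fixed compact subset of $\Omega$ for $s\le S$. So $g$ is bounded there, and (R) applies with $\tilde q=\hat q$, $\tilde n=n_\gamma$ and $\varepsilon=C\gamma$. Assertion 2 follows from (4.6).

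**The case of $F=F_0+\iota_{\mathcal K}$.** For $s\le S$ the points $\hat y$ lie in a fixed ball $B_l$. We can write $g=g_0+\nu$, where $g_0\in\partial F_0(\hat y)$ is bounded and $\nu$ is normal to $\mathcal K$ at $\hat y$. There are two choices for (R).

(a) The choice $\tilde q=\hat q$, $\tilde n=n_\gamma$ gives $|\tilde q-q_\gamma|\le R\sqrt\gamma+h$.

(b) If $h>\sqrt\gamma$, then $|g|>\gamma^{-1/4}$, so $\nu\neq0$ and $\hat y\in\partial\mathcal K$. By (4.1) we may take $\tilde q=(\hat y,F_\gamma(y))$ and $\tilde n=(\nu,0)/\langle\nu,\hat y\rangle$. Since $F^*(g)-\langle\nu,\hat y\rangle$ is bounded, (4.3) gives
$$|\tilde q-q_\gamma|\le R\sqrt\gamma,\qquad|\tilde n-n_\gamma|\le\frac C{|g|}\le C\sqrt{\gamma/h}.$$

First use (a) where $h\le\gamma^{1/3}$ and (b) elsewhere. Rule (R) gives $|z_\gamma-z|\le C\gamma^{1/3}$ on $[0,S]$.

Next use (a) where $h\le\sqrt\gamma$ and (b) elsewhere. Let $q(s)$ be the $(x,u)$-component of $z(s)$. Where (b) is used, we have $\hat q\in\Gamma_l$ and $\sqrt\gamma<h\le R^2/2$. The first estimate then gives
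$$\operatorname{dist}(q(s),\Gamma_l)\le C\gamma^{1/3}+R\sqrt\gamma+h\le Ch^{2/3}.$$
Consequently $|\tilde n-n_\gamma|\le C\sqrt\gamma\,\psi_l(z(s))$. By regularity, $\psi_l\circ z$ is integrable on $[0,S]$. So (R) applies with $\varepsilon=C\sqrt\gamma$, and (4.6) proves assertion 3. $\square$

### 4.3 The initial time $t_0$

It remains to pass from almost every initial time to the given one.

*Proof of Theorem 4.1.* Fix open balls $Q\Subset Q'\Subset\Omega\times\mathbb R^d$. Let $\Psi_\gamma$ be the flow of (ADE) from a time $t_1<t_0$ to $t_0$. We choose $t_1$ as in Lemma 4.1, and so close to $t_0$ that, for every $\gamma$:

- $\Psi_\gamma(Q')\supset Q$;
- the trajectories starting in $Q'$ stay in a fixed compact subset of $\Omega$ during $[t_1,t_0]$.

This is possible by the local bound on $\nabla F_\gamma$.

Let $(x,v)\in Q'$ be such that $(t_1,x,v,F(x))$ is regular. By Proposition 4.1, with initial time $t_1$, the approximate trajectories converge uniformly on $[t_1,t_0]$. Their accelerations are bounded, so they converge in $C^1$. Hence $\Psi_\gamma(x,v)$ has a limit $\Psi(x,v)=(x_0,v_0)$. By (4.4) and (4.5), the point $(t_0,x_0,v_0,F(x_0))$ lies on the orbit of a regular point, so it is regular.

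By Egorov's theorem, almost all of $Q'$ is covered by countably many compact sets of such pairs $(x,v)$, on each of which $\Psi$ is continuous. Let $G$ be their union, so that $\Psi(G)$ is a Borel set. For $\phi\in C_c(Q)$, Liouville's formula and dominated convergence give
$$\int_Q\phi=(t_1/t_0)^{bd}\int_{Q'}\phi\circ\Psi .$$
This identity extends to indicator functions of Borel subsets of $Q$. Therefore $|Q\setminus\Psi(G)|=0$, and Proposition 4.1 applies to almost every state in $Q$. $\square$

## 5 Optimality of the convergence rates

In this section $\|\cdot\|_\infty$ is the uniform norm on $[t_0,T]$. All lower bounds concern the position alone.

### 5.1 The rate $\gamma^{1/4}$

**Theorem 5.1.** *Let $d\ge2$, and let $\omega>0$ satisfy $\omega(\gamma)=o(\gamma^{1/4})$. There is a function $F$ satisfying H2 and H3, continuous on its closed domain, with the following property for all $b>0$ and $T>t_0>0$. The initial states whose limit trajectory $x$ meets $\partial\Omega$ before time $T$ form a set of infinite measure, and for almost all of them*
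$$\limsup_{\gamma\to0}\frac{\|x_\gamma-x\|_\infty}{\omega(\gamma)}=+\infty .$$

It suffices to treat $d=2$, since adding $\frac12(x_3^2+\dots+x_d^2)$ gives a decoupled system.

The domain will be the closed unit disc $\mathbb D$, lined with thin polygonal layers. The limit trajectory crosses these layers and bounces on the circle. For suitable $\gamma$, the approximate trajectory bounces instead on a polygon with about $\gamma^{-1/4}$ sides. We detect the difference through the angular momentum.

Choose integers $m_k$ inductively, with $m_1\ge10$ and $m_k\ge3m_{k-1}$, and set
$$c_k=2^{-k}m_k^4,\qquad\gamma_k=16^km_k^{-4},\qquad C_k=1+\sum_{i<k}c_i .$$
Since $m_k=2^k\gamma_k^{-1/4}$ and $C_k$ does not depend on $m_k$, we can take $m_k$ so large that
$$C_k\,m_k\big(\omega(\gamma_k)+\sqrt{\gamma_k}\big)\le1/k. \tag{5.1}$$

Let $P_k$ be the regular polygon centered at $0$, with circumradius $1-2m_k^{-2}$ and vertices at the angles $2\pi i/m_k$. Its inradius is at least $1-7m_k^{-2}$. Define
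$$G_k=\frac{c_k}2\operatorname{dist}(\cdot,P_k)^2,\qquad F=\iota_{\mathbb D}+\sum_{k\ge1}G_k,\qquad\psi=\mathbf 1_{\mathbb D}\sum_{k\ge1}|\nabla G_k| .$$

On $\mathbb D$ we have $G_k\le25\cdot2^{-k}$, so $F$ is convex and continuous there. In the open disc the sum is locally finite. Also $\int_{\mathbb D}|\nabla G_k|\le98\pi\,2^{-k}$, so $\psi$ is integrable.

The gradient $\nabla G_k$ is $c_k$-Lipschitz. For $y\notin P_k$, it makes an angle at most $\pi/m_k$ with $y$. Writing $\wedge$ for the determinant in $\mathbb R^2$, we get
$$|y\wedge\nabla G_k(y)|\le\frac\pi{m_k}|\nabla G_k(y)|\qquad(y\in\mathbb D). \tag{5.2}$$

Finally, let $\mathcal A_k$ be the set of points of the unit circle whose angle is $\frac{2\pi}{m_k}(i+\alpha)$, with $i\in\mathbb Z$ and $\alpha\in[\frac18,\frac38]$.

**Lemma 5.1.** *For almost every initial state, $\psi\circ x\in L^1(t_0,T)$ and every contact point $q=x(t_*)\in\partial\mathbb D$ with $t_*<T$ has the following properties:*

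1. *$\langle\dot x(t_*^-),q\rangle>0>\langle\dot x(t_*^+),q\rangle$;*
2. *$q\in\mathcal A_k$ for infinitely many $k$.*

*The states for which such a contact occurs form a set of infinite measure.*

*Proof.* Let $Q$ be the set of initial states with $R\le R_0$ in (2.2). Fix $t\le T$ and an open set $O\subset\mathbb R^2$. By Liouville's formula, the states in $Q$ with $x_\gamma(t)\in O$ have measure at most $(T/t_0)^{2b}\pi R_0^2|O|$. By Fatou's lemma the same holds for $x$. Hence, for Borel $\phi\ge0$,
$$\int_Q\int_{t_0}^T\phi(x(t))\,dt\,dx_0\,dv_0\le CR_0^2\int_{\mathbb R^2}\phi, \tag{5.3}$$
with $C=C(b,t_0,T)$. The choice $\phi=\psi$ gives the first claim.

By (5.3) and Fatou's lemma, almost every trajectory satisfies
$$\liminf_{r\to0}\ r^{-1}\big|\{t\le T:|x(t)|>1-r\}\big|<\infty .$$
Since $\dot x$ has bounded variation, $|x|$ has one-sided derivatives at a contact time. If one of them vanished, this lower limit would be infinite. Their signs follow from $|x|\le1$, which proves property 1.

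The indicator functions of the sets $\mathcal A_k$ converge weakly to $1/4$. So the points of the circle that lie in only finitely many of them form a set of length zero. Cover this set by discs of radii $r_i$, with $\sum r_i$ arbitrarily small. A trajectory that meets the $i$-th disc spends a time at least $r_i/R_0$ in the concentric disc of radius $2r_i$. By (5.3), the corresponding states in $Q$ have measure $O(r_i)$. This proves property 2.

Finally, consider the states with $\lambda\le|v_0|\le2\lambda$, for large $\lambda$. They have measure $3\pi^2\lambda^2$ and satisfy $R\le3\lambda$. A trajectory without contact solves the differential equation, so
$$|t^b\dot x(t)-t_0^bv_0|\le T^b\int_{t_0}^T\psi(x).$$
As it stays in $\mathbb D$, we must have $\int_{t_0}^T\psi(x)\ge c\lambda$ for some fixed $c>0$. By (5.3), these states have measure $O(\lambda)$. Letting $\lambda\to\infty$ gives the last claim. $\square$

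*Proof of Theorem 5.1.* Fix a state as in Theorem 4.1 and Lemma 5.1, with a contact $q=x(t_*)$. Write
$$x_k=x_{\gamma_k},\qquad y_k=\operatorname{Prox}_{\gamma_kF}(x_k),\qquad g_k=\nabla F_{\gamma_k}(x_k).$$
Suppose, for a contradiction, that $\|x_k-x\|_\infty=O(\omega(\gamma_k))$. By (2.2) and (5.1),
$$C_k\big(\|x_k-x\|_\infty+\|y_k-x\|_\infty\big)=o(1/m_k). \tag{5.4}$$

Choose an open interval $I\subset(t_0,T)$ around $t_*$ on which $1-|x(t)|\ge c|t-t_*|$, with $c>0$. Fix $\phi\in C_c^\infty(I)$ with $\phi\ge0$ and $\phi(t_*)=1$.

*Step 1: only the first $k$ layers act on $x_k$.* The function $F-G_k$ is convex and minimal at $0$, so $\langle g_k-\nabla G_k(y_k),y_k\rangle\ge0$. If $|y_k|\ge1-m_k^{-2}$, then $\operatorname{dist}(y_k,P_k)\ge m_k^{-2}$, and therefore
$$|g_k|\ge\tfrac12c_km_k^{-2}=2^{k-1}\gamma_k^{-1/2}.$$
This contradicts (2.2) for large $k$. So $y_k$ stays in the interior of every $P_i$ with $i>k$, and
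$$g_k=\sum_{i\le k}\nabla G_i(y_k). \tag{5.5}$$

*Step 2: the $k$-th layer produces the bounce.* Let $p_k=\int\phi\,t^b\,\nabla G_k(y_k)\,dt$. By (ADE) and (5.5),
$$p_k=\int\dot\phi\,t^b\dot x_k\,dt-\sum_{i<k}\int\phi\,t^b\,\nabla G_i(y_k)\,dt .$$
Using (5.4) and the integrability of $\psi\circ x$, we get
$$p_k\longrightarrow\int\dot\phi\,t^b\dot x\,dt-\int\phi\,t^b\,\nabla F(x)\,dt=t_*^b\big(\dot x(t_*^-)-\dot x(t_*^+)\big)\ne0. \tag{5.6}$$
The equality holds because $x$ solves the differential equation on $I\setminus\{t_*\}$.

*Step 3: the torque of this layer has order $1/m_k$.* For a curve $y$ in $\mathbb D$, set
$$\Theta_i(y)=\int\phi\,t^b\,y\wedge\nabla G_i(y)\,dt .$$
Suppose that $t\in I$ and $y_k(t)\notin P_k$. Then $1-|x(t)|=o(1/m_k)$ by (5.4). Hence $|t-t_*|=o(1/m_k)$ and $|y_k(t)-q|=o(1/m_k)$, uniformly in such $t$.

From now on keep only the indices $k$ with $q\in\mathcal A_k$. Let $\nu_k$ be the unit outer normal of the side of $P_k$ crossed by the ray through $q$. By the definition of $\mathcal A_k$,
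$$\sin\frac\pi{4m_k}\le q\wedge\nu_k\le\sin\frac{3\pi}{4m_k}.$$
So, for large $k$ and the times $t$ above,
$$\frac\pi{5m_k}\le y_k(t)\wedge\nu_k\le\frac{4\pi}{5m_k}.$$
The half-length of the side is $(1+o(1))\pi/m_k$. Thus the projection of $y_k(t)$ on $P_k$ lies inside this side, and $\nabla G_k(y_k(t))$ is a positive multiple of $\nu_k$. It follows that
$$\frac\pi{5m_k}|p_k|\le\Theta_k(y_k)\le\frac\pi{m_k}|p_k|. \tag{5.7}$$

*Step 4: the balance of angular momentum.* By (2.1), $x_k\wedge g_k=y_k\wedge g_k$. So (ADE) and (5.5) give
$$\int\dot\phi\,t^b\,x_k\wedge\dot x_k\,dt=\sum_{i\le k}\Theta_i(y_k).$$
Let $\mathcal L=\int\dot\phi\,t^b\,x\wedge\dot x\,dt$. The identity
$$x_k\wedge\dot x_k-x\wedge\dot x=(x_k-x)\wedge(\dot x_k+\dot x)+\frac d{dt}\big(x\wedge(x_k-x)\big)$$
and an integration by parts show that the left-hand side of the balance is $\mathcal L+O(\|x_k-x\|_\infty)$. The map $y\mapsto y\wedge\nabla G_i(y)$ is $2c_i$-Lipschitz on $\mathbb D$. By (5.4) we obtain
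$$\Theta_k(y_k)=\mathcal L-\sum_{i<k}\Theta_i(x)+o(1/m_k). \tag{5.8}$$

The left-hand side of (5.8) tends to zero by (5.6) and (5.7). Hence $\mathcal L=\sum_{i\ge1}\Theta_i(x)$, the series being absolutely convergent. Inserting this in (5.8) and using (5.2), we get
$$|\Theta_k(y_k)|\le\frac{\pi T^b}{m_k}\sum_{i\ge k}\int_I|\nabla G_i(x)|\,dt+o(1/m_k)=o(1/m_k),$$
because $\psi\circ x$ is integrable. This contradicts (5.6) and (5.7). $\square$

### 5.2 The rates $\gamma^{1/2}$ and $\gamma$

**Proposition 5.1.** *If a shock solution $x$ has a velocity jump in $(t_0,T)$, then $\liminf_{\gamma\to0}\gamma^{-1/2}\|x_\gamma-x\|_\infty>0$.*

*Proof.* Let the jump have length $j>0$ and occur at $t_*$. For small $h>0$,
$$|x(t_*+h)-2x(t_*)+x(t_*-h)|\ge jh/2 .$$
By (2.2), $|\ddot x_\gamma|\le C\gamma^{-1/2}$ for $\gamma\le1$. The same second difference of $x_\gamma$ is therefore at most $Ch^2\gamma^{-1/2}$. Taking $h=j\sqrt\gamma/(4C)$ gives $4\|x_\gamma-x\|_\infty\ge jh/4$. $\square$

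In case 3 of Theorem 4.1, the error thus has exact order $\gamma^{1/2}$ along almost every trajectory with a shock before $T$. For the indicator function of a ball, a shock occurs whenever $|v_0|$ is large enough.

**Proposition 5.2.** *If $F=\frac12|\cdot|^2$ and $(x_0,v_0)\ne0$, then $\gamma^{-1}\|x_\gamma-x\|_\infty$ has a positive limit.*

*Proof.* Here $\nabla F_\gamma(y)=y/(1+\gamma)$, so $x_\gamma$ depends smoothly on $\gamma$ near $0$. Its derivative $y$ at $\gamma=0$ solves $\ddot y+\frac bt\dot y+y=x$. Since $x\not\equiv0$ on $[t_0,T]$, we have $y\not\equiv0$. $\square$

### 5.3 The exceptional initial states

**Proposition 5.3.** *Fix $b>0$ and $T>t_0>0$, and let $\omega>0$ tend to zero as $\gamma\to0$. There are a compact convex set $\mathcal K\subset\mathbb R^2$ and an initial state such that, for $F=\iota_{\mathcal K}$ and every shock solution $x$ from this state,*
$$\|x_\gamma-x\|_\infty/\omega(\gamma)\longrightarrow+\infty .$$

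*Proof.* Choose a continuous non-decreasing function $\beta:\mathbb R\to[0,\frac14]$ that vanishes on $(-\infty,0]$ and satisfies $\beta(\gamma)/\omega(\gamma)\to\infty$. Let
$$\mathcal K=\Big\{y\in\overline{B_2}:\ y_2\le-\int_0^{y_1}\beta\Big\}.$$
Start from $(-\frac12,-\frac12)$ in the direction $(1,1)$, with a speed such that the free motion reaches $0$ at a time $t_*<T$.

Up to $t_*$ we have $x_\gamma=x$ and $t^b\dot x=(p,p)$ for some $p>0$. The normal to $\mathcal K$ at $0$ is vertical. So every shock solution satisfies $t^b\dot x=(p,-p)$ on an interval $(t_*,t_*+2\sigma]\subset(t_0,T)$. We take $\sigma$ so small that $y:=x_\gamma$ stays in $B_1$ on this interval. There,
$$g=\nabla F_\gamma(y)=g_2\,(\beta(\xi),1),\qquad g_2\ge0,\qquad\xi=y_1-\gamma g_1 .$$

The loss of horizontal momentum
$$m(t)=p-t^b\dot y_1(t)=\int_{t_*}^ts^bg_1\,ds$$
is non-decreasing. Hence $\|x_\gamma-x\|_\infty\ge\sigma T^{-b}m(t_*+\sigma)$. It suffices to show that $m(t_*+\sigma)\ge p\beta(\gamma)/4$ for small $\gamma$.

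We may assume that $m(t_*+\sigma)\le p/2$. On $[t_*,t_*+\sigma]$ we then have $t^b\dot y_1\ge p/2$ and $t^b\dot y_2\le p$, so $y_2\le2y_1$. Thus $\gamma|g|=\operatorname{dist}(y,\mathcal K)\le\frac94y_1$, and
$$\xi\ge y_1/3\ge c(t-t_*)$$
for a fixed $c>0$. In particular $\beta(\xi)\ge\beta(\gamma)$, except on an initial interval of length $\gamma/c$. By (2.2), this interval contributes $O(\sqrt\gamma)$ to $\int s^bg_2$.

For small $\gamma$ we have $\int_{t_*}^{t_*+\sigma}s^bg_2\ge p/2$. Otherwise $y_2(t_*+\sigma)\ge\sigma T^{-b}p/2$, which contradicts $\operatorname{dist}(y,\mathcal K)\le R\sqrt\gamma$. Therefore $m(t_*+\sigma)\ge(p/2-o(1))\beta(\gamma)$. $\square$

## A Appendix

### A.1 The rank-one theorem

**Theorem A.1** (Alberti [1]). *Let $u\in BV_{\rm loc}(\mathbb R^N;\mathbb R^N)$, and let $D^su$ be the singular part of its derivative. The density of $D^su$ with respect to $|D^su|$ has rank one $|D^su|$-almost everywhere.*

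### A.2 Two properties of convex functions

**Lemma A.1** (Brøndsted and Rockafellar [9]). *Let $\phi:\mathbb R^N\to\mathbb R$ be convex. Let $n$ be an $\alpha$-subgradient at $q$, that is, $\phi\ge\phi(q)+\langle n,\cdot-q\rangle-\alpha$. Then there are $\tilde q$ and $\tilde n\in\partial\phi(\tilde q)$ with $|\tilde q-q|\le\sqrt\alpha$ and $|\tilde n-n|\le\sqrt\alpha$.*

**Lemma A.2.** *There is $c_N$ such that every convex $\phi\in C^2(\mathbb R^N)$ satisfies, for all $r>0$,*
$$\sup_{|z|\le r}|\nabla\phi(z)-\nabla\phi(0)|\le c_N\,r\,[\Delta\phi]_{B_{2r}} .$$

*Proof.* After subtracting an affine function, we may assume that $\phi$ and $\nabla\phi$ have mean zero on $B_{2r}$. The interior estimate for convex functions [12, Section 6.3] states that $\sup_{B_r}|\nabla\phi|\le Cr^{-1}[|\phi|]_{B_{2r}}$. Two applications of Poincaré's inequality bound the right-hand side by $Cr[|D^2\phi|]_{B_{2r}}$. Finally, $|D^2\phi|\le\Delta\phi$ because $D^2\phi\ge0$. $\square$
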